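# Which Length-Scale Does a Sparse Spectrum Gaussian Process Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse spectrum Gaussian process (SSGP) with random frequencies is trained by drawing $p$ standard Gaussian vectors once, dividing them by the length-scales, and maximizing the resulting evidence. We find the exact limit of the learned length-scales when the $n$ observations come from a Gaussian process with a Gaussian kernel. In every fixed dimension, each one converges to an explicit fraction $\rho$ of its true value.

If the inputs occupy a volume $n^\beta$ and $p=n^\alpha$ with $0<\beta<\alpha\le1$, then $\rho^2=(\alpha-\beta)/(1-\beta)$. If they form a cluster of fixed size, $\rho$ solves an extremal problem for weighted polynomials, and consistency has a sharp threshold at $p=n^{(2+o(1))/\log\log n}$.

The bias is useful. The trained SSGP attains the optimal in-sample error up to a logarithm, whereas in the first setting an SSGP given the true length-scales is worse by a factor of at least $n^{1-\alpha-o(1)}$.

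## 1 Introduction

Gaussian process (GP) regression [1] learns its hyperparameters by maximizing the model evidence. For the Gaussian kernel these are length-scales, one per input coordinate. They determine the predictions, and they are also routinely read as correlation ranges or as measures of the relevance of each input.

Evaluating the evidence directly takes cubic time, so the kernel is often replaced by an average of $p$ random cosines [2, 3]. Hoang, Hoang, Pham and Woodruff [4] stressed that the randomness in this average can be drawn independently of the hyperparameters. One draw then defines an approximate evidence on the whole parameter space, and the exact and approximate models each have their own optimizer. They also argued that concentrating the inputs in clusters reduces the number of frequencies needed.

This raises a question that their analysis does not address: *where is the approximate optimizer?* Experiments show that it tends to be too small [5]. To our knowledge, neither its limit nor the sample complexity needed for consistency has been determined. Our contributions are as follows.

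**1.** An exact limit for inputs in a cluster of fixed size, with a sharp consistency threshold. Neither depends on the dimension, the noise level, or the size of the cluster (Theorem 1).

**2.** An exact limit for inputs spread over a polynomially large volume, where any polynomial saving in $p$ relative to $n$ biases the length-scales by a constant factor (Theorem 2).

**3.** A proof that the trained SSGP nevertheless has nearly optimal error, and that correcting its length-scales can make it polynomially worse (Theorem 3).

## 2 Related Work

We recall the exact model (Section 2.1) and its spectral approximation (Section 2.2), together with what is known about training each.

### 2.1 Gaussian Processes (GPs)

For $\theta\in(0,\infty)^d$, put $\Theta=\mathrm{diag}(\theta_1^2,\dots,\theta_d^2)$. Let $K_\theta$ be the Gram matrix of the kernel $\exp(-\frac12(x-x')^\top\Theta^{-1}(x-x'))$ on inputs $x_1,\dots,x_n$. Given outputs $y$ with noise variance $\sigma^2$, training minimizes

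$$\ell(\theta)=\tfrac12\log\det Q_\theta+\tfrac12y^\top Q_\theta^{-1}y,\qquad Q_\theta=K_\theta+\sigma^2I .$$

For the isotropic kernel on a fixed domain, Qaqish, Banerjee and Li [6] recently proved that the minimizer over a compact set is consistent, asymptotically normal and rate-optimal. Their analysis identifies the scale $\log n/\log\log n$ and uses Taylor coefficients and Gaussian affinities, as ours does. It concerns the correctly specified likelihood.

### 2.2 Sparse Spectrum Gaussian Processes

By Bochner's theorem, $K_\theta$ is the expectation of the matrix with entries

$$(K'_\theta)_{uv}=\frac1p\sum_{i=1}^p\cos\big(\epsilon_i^\top\Theta^{-1/2}(x_u-x_v)\big),\qquad \epsilon_i\overset{\text{iid}}{\sim}\mathbf N(0,I_d).\tag{1}$$

Most guarantees compare the two matrices at one $\theta$. Avron et al. [7] showed that $\tilde O(n/\sigma^2)$ frequencies give a spectral approximation of $Q_\theta$. They also showed that order $n/\sigma^2$ can be necessary, because high frequencies are undersampled. Daskalakis et al. [8] derived Kullback–Leibler bounds for a modified sampling law. Shustin and Avron [9] treated hyperparameter learning with deterministic quadrature in place of sampling.

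Two works are closest to ours. Hoang et al. [4, Theorem 4] compare the predictions made at the two optimizers, but their bound depends on those optimizers and does not locate them. Their polylogarithmic sample complexity concerns clusters that shrink as their populations grow, which is a different regime from ours. Potapczynski et al. [5] proved that (1) overestimates the data-fit term and underestimates the log-determinant in expectation at a fixed $\theta$. They observed the shortened length-scales empirically and interpreted them as overfitting. We prove that the shortening occurs, compute it, and show that it can be beneficial.

## 3 Exact Limits of the Length-Scales Learned by SSGPs

Section 3.1 locates the optimizer of the approximate evidence. Section 3.2 studies the error of the resulting fit.

### 3.1 Sample Complexity of Length-Scale Recovery

#### 3.1.1 Spectral Sampling Scheme and Estimator

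Draw $\epsilon_1,\dots,\epsilon_p$ once, independently of the data. Let $Q'_\theta=K'_\theta+\sigma^2I$, and let $\ell'$ be $\ell$ with $Q'_\theta$ in place of $Q_\theta$. We study any global minimizer

$$\hat\theta\in\arg\min_{\theta\in\mathcal T}\ell'(\theta),\qquad \mathcal T=[\theta_-,\theta_+]^d\subset(0,\infty)^d .$$

We allow $p=\infty$, meaning $K'_\theta=K_\theta$, so the results include the exact GP. The quantities $d$, $\sigma>0$ and $\mathcal T$ are fixed as $n\to\infty$.

#### 3.1.2 Conditions on the Data

**Condition 1.** The inputs are i.i.d. with a density $f$ on $[-R,R]^d$, and $C_0^{-1}\le(2R)^df\le C_0$ for a constant $C_0$.

**Condition 2.** Given the inputs, $y=g+\xi$, where $g\sim\mathbf N(0,K_{\theta^0})$ and $\xi\sim\mathbf N(0,\sigma^2I)$ are independent and $\theta^0$ is fixed.

**Condition 3.** Both $\theta^0$ and the limit $\rho\theta^0$ named in the relevant theorem lie in the interior of $\mathcal T$.

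#### 3.1.3 Main Results

Define $N$ by $N^N=n$, so that $N\sim\log n/\log\log n$. For $c\in(0,\infty]$, define $\rho(c)>0$ by

$$\rho(c)^{-2}=\max_{u\ge0}\Big(1-\tanh u+\frac{2u}{c\cosh^2u}\Big).\tag{2}$$

This function is continuous in $c$. It equals $1$ for $c\ge2$, because $u\le\sinh u\cosh u$. For $c<2$, the maximizer solves $u\tanh u=(2-c)/4$ and $\rho(c)<1$. For example, $\rho(1/2)\approx0.68$, $\rho(1)\approx0.87$ and $\rho(3/2)\approx0.96$.

**Theorem 1 (Clustered inputs).** *Assume Conditions 1–3 with $R$ fixed and $(\log p)/N\to c\in(0,\infty]$. Then $\hat\theta\to\rho(c)\,\theta^0$ in probability. In particular, $\hat\theta$ is consistent if and only if $c\ge2$.*

**Theorem 2 (Spread inputs).** *Assume Conditions 1–3 with $\log(R^d)/\log n\to\beta\in(0,1)$ and $\log p/\log n\to\alpha\in(\beta,\infty]$. Then $\hat\theta\to\rho\,\theta^0$ in probability, where*

$$\rho^2=\min\Big(1,\frac{\alpha-\beta}{1-\beta}\Big).$$

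*In particular, $\hat\theta$ is consistent if and only if $\alpha\ge1$.*

Together, these theorems give an exact form of the thesis of [4] for training: concentrating the inputs lowers the threshold from $n^{1+o(1)}$ to $n^{(2+o(1))/\log\log n}$.

**Proof Sketch.** To the relevant order, the log-determinant decreases in every $\theta_j$. The excess data-fit term is negligible when the sampled frequencies account for everything that the data reveal about $g$. It dominates as soon as they fail to do so in one coordinate. Training therefore selects the longest length-scales that avoid this failure.

For spread inputs, the data reveal the frequencies with $\frac12\omega^\top\Theta^0\omega\le\log(n/R^d)$. The sampled frequencies are dense at resolution $1/R$ where $\frac12\omega^\top\Theta\omega\le\log(p/R^d)$. Matching these two ellipsoids gives Theorem 2.

For clustered inputs, the data reveal the derivatives of $g$ up to order about $N$. A linear combination of derivatives has variance $\int|P|^2$ against the spectral measure, for a polynomial $P$ of that degree. The samples $\epsilon_i$ fill only a ball of radius $\sqrt{2cN}$. Failure occurs when some $P$ is small on this ball but large under the true spectral measure, and (2) gives the exact boundary.

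Appendix A reduces both theorems to three properties. Appendices B and C verify them.

### 3.2 Prediction Loss at the Learned and True Length-Scales

Let $\hat g_\theta=K'_\theta Q_\theta'^{-1}y$ be the SSGP posterior mean at the inputs, and let $\mathrm{err}(\theta)=|\hat g_\theta-g|^2/n$. Put $s_n=N^d$ in the setting of Theorem 1, and $s_n=R^d(\log n)^{d/2}$ in that of Theorem 2.

**Theorem 3.**

*(a) In both settings, $\mathrm{err}(\hat\theta)=O_P(s_n\log n/n)$. Every estimator of $g$, even one that knows $\theta^0$, has expected error $\Omega(s_n/n)$.*

*(b) In the setting of Theorem 2 with $\alpha<1$, for every $\delta>0$ and with probability tending to one,*

$$\mathrm{err}(\hat\theta)\le n^{\beta-1+\delta}\qquad\text{and}\qquad\mathrm{err}(\theta^0)\ge n^{\beta-\alpha-\delta}.$$

*Proof.* Combine Lemmas 13 and 14 in Appendix D. ∎

For example, take $R^d=n^{1/3}$ and $p=n^{1/2}$. The learned length-scales converge to half the true ones and give error $\tilde O_P(n^{-2/3})$. The true length-scales give error at least $n^{-1/6-o(1)}$.

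## 4 Conclusion

Below the thresholds found here, the length-scales of an SSGP reflect its frequency budget as well as the data. Shortening them moves the sampled frequencies to where they are needed, so they are good tuning parameters but inconsistent estimates.

The results are asymptotic, and we report no experiments. Convergence in Theorem 1 is governed by the slowly growing quantity $N$. We do not treat the budgets $c=0$ and $\alpha\le\beta$, domains that grow subpolynomially, or unknown noise and signal variances.

## 5 Statement of Broader Impact

This work is theoretical. Its practical message is that length-scales fitted with random frequencies can mislead when they are interpreted as properties of the system being studied.

## Appendix A. Intermediate Results Common to Both Settings

Constants $C$, and those hidden in $\lesssim$, may depend on any fixed quantity but not on $n$ or on $\theta\in\mathcal T$. "W.h.p." means with probability tending to one. A subscript $0$ on $K,Q,\mu,q$ stands for $\theta^0$.

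Let $\gamma=\mathbf N(0,I_d)$ and $\gamma'=\frac1{2p}\sum_i(\delta_{\epsilon_i}+\delta_{-\epsilon_i})$. For $p=\infty$ set $\gamma'=\gamma$; every concentration step for $\gamma'$ is then trivial. Let $\mu_\theta$ and $\mu'_\theta$ be the images of $\gamma$ and $\gamma'$ under $\epsilon\mapsto\Theta^{-1/2}\epsilon$. Write

$$q_\theta(\omega)=\tfrac12\omega^\top\Theta\omega,\qquad z(\omega)=(e^{i\omega^\top x_u})_{u\le n},\qquad K[\mu]=\int zz^*d\mu .$$

Thus $K_\theta=K[\mu_\theta]$ and $K'_\theta=K[\mu'_\theta]$. We use two published facts.

**(F1)** [10] If $Y_1,\dots,Y_p$ are i.i.d. positive semidefinite $m\times m$ matrices with mean $I$ and norm at most $B_0$, then $p^{-1}\sum_i Y_i\succeq I/2$ with probability at least $1-me^{-p/(8B_0)}$.

**(F2)** [11] For a standard Gaussian vector $Z$ and $0\preceq A\preceq I$, we have $\Pr(Z^\top AZ>2\operatorname{tr}A+3x)\le e^{-x}$. Also, $\Pr(\chi^2_j\le j/2)\le e^{-j/16}$.

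Let $\lambda_i$ be the eigenvalues of $K'_\theta$, and define

$$\mathcal L(\theta)=2\ell'(\theta)-n\log\sigma^2-|\xi|^2/\sigma^2,\qquad F(\theta)=g^\top Q_\theta'^{-1}g,$$

$$D(\theta)=\sum_i\log\Big(1+\frac{\lambda_i}{\sigma^2}\Big),\qquad\Psi(\theta)=\sum_i\psi\Big(\frac{\lambda_i}{\sigma^2}\Big),\qquad\psi(x)=\log\frac{(1+x/2)^2}{1+x}.$$

For $x\ge0$ we have $\psi(x)\ge\log(1+x)-\log4$ and $\psi(x)\ge\frac15x^2/(1+x)^2$.

Fix an $n^{-6}$-net $\mathcal N\subset\mathcal T$ of polynomial size, and let $\bar\theta$ be a point of $\mathcal N$ nearest to $\hat\theta$. W.h.p. $\int|\epsilon|d\gamma'\le n$ and $|y|\le n$. On this event $K'_\theta$ is $O(n^3)$-Lipschitz in operator norm, so $\mathcal L$ and $\hat g_\theta$ are $O(n^5)$-Lipschitz. It therefore suffices to study $\bar\theta$, which minimizes $\mathcal L$ up to $o(1)$.

**Lemma 1.** *For fixed $\theta$, $\mathcal L(\theta)\le D(\theta)+O_P(1+\operatorname{tr}Q_\theta'^{-1}K_0)$. Moreover, w.h.p.,*

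$$\mathcal L(\theta)\ge\Psi(\theta)+\tfrac12F(\theta)-C\log n\qquad\text{for all }\theta\in\mathcal N .$$

*Proof.* Condition on the inputs and frequencies. Since $Q'\succeq\sigma^2I$, we have $\mathcal L\le D+F+2g^\top Q'^{-1}\xi$. Here $\mathbb EF=\operatorname{tr}Q'^{-1}K_0$, and given $g$ the last term is centered with variance at most $4F$. This proves the first claim.

Now condition also on $g$. The quantity $e^{-\mathcal L/2}$ is the density ratio of $\mathbf N(0,Q')$ to $\mathbf N(g,\sigma^2I)$ at $y$. Hence $\mathbb E_\xi e^{-\mathcal L/4}$ is the affinity of these two laws, and the Gaussian integral gives

$$-4\log\mathbb E_\xi e^{-\mathcal L/4}=\Psi+\tfrac12g^\top(\sigma^2I+K'/2)^{-1}g\ge\Psi+\tfrac12F .$$

Apply Markov's inequality and a union bound over $\mathcal N$. ∎

**Lemma 2.** *Let $L=L_n\gg\log n$, and let $J(\theta)$ be a continuous, strictly decreasing function of $\theta_1\cdots\theta_d$. Suppose the following hold.*

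**(P1)** *For some random $\Gamma_n$ not depending on $\theta$, we have $\Psi(\theta)\ge\Gamma_n+LJ(\theta)-o_P(L)$ uniformly on $\mathcal T$, and $D(\theta)\le\Gamma_n+LJ(\theta)+o_P(L)$ for each fixed $\theta$.*

**(P2)** *If $t<\rho$ and $\theta=t\theta^0\in\mathcal T$, then $\operatorname{tr}Q_\theta'^{-1}K_0=o_P(L)$.*

**(P3)** *If $t>\rho$ and $j\le d$, then $\min\{F(\theta):\theta\in\mathcal N,\ \theta_j\ge t\theta^0_j\}/L\to\infty$ in probability.*

*Then $\hat\theta\to\rho\theta^0$ in probability.*

*Proof.* Take $t_1<\rho<t_2$ close to $\rho$. Lemma 1 and (P2) give

$$\Psi(\bar\theta)+\tfrac12F(\bar\theta)\le D(t_1\theta^0)+o_P(L).\tag{3}$$

By (P1), $J(\bar\theta)+F(\bar\theta)/(2L)\le J(t_1\theta^0)+o_P(1)$. As $J$ is bounded, (P3) forces $\bar\theta_j<t_2\theta_j^0$ for all $j$ w.h.p. As $F\ge0$, we also get $\prod_j(\bar\theta_j/\theta^0_j)\ge t_1^d-o_P(1)$. Each ratio $\bar\theta_j/\theta_j^0$ thus lies between $t_1^d/t_2^{d-1}-o_P(1)$ and $t_2$. Let $t_1,t_2\to\rho$. ∎

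The next lemma turns test functions into test vectors. Put $\nu=n/R^d$ and $\hat w(\omega)=\int w(x)e^{-i\omega^\top x}dx$.

**Lemma 3.** *Let $w$ be a deterministic bounded function supported in a subcube of $[-R,R]^d$ of side $W\gtrsim1$. Set $v_u=w(x_u)/(nf(x_u))$ and $\mathcal E=C\|w\|_\infty^2W^d(\log n)/\nu$. With probability at least $1-n^{-2}$, we have $|v|^2\le\mathcal E$ and*

$$\tfrac12\int_{|\omega|\le n}|\hat w|^2d\mu-\mathcal E\le v^*K[\mu]v\le2\int|\hat w|^2d\mu+3\mathcal E$$

*for every measure $\mu$ of mass at most $1$ with $\mu(|\omega|>n)\le1/n$.*

*Proof.* We have $|v_u|\lesssim\|w\|_\infty/\nu$. By Chernoff's bound the subcube holds $O(\nu W^d)$ inputs, which bounds $|v|^2$.

The sum $z(\omega)^*v$ has independent terms, mean $\hat w(\omega)$, and variance $O(\|w\|_\infty^2W^d/\nu)$. Apply Bernstein's inequality on a polynomially fine grid, and extend by the polynomial Lipschitz bound in $\omega$. This gives $|z(\omega)^*v-\hat w(\omega)|^2\le\mathcal E$ for all $|\omega|\le n$. For larger $\omega$, use $|z^*v|^2\le n|v|^2$. Integrate against $\mu$. ∎

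By Markov's inequality, w.h.p. all the measures $\mu'_\theta$ satisfy this tail condition simultaneously.

## Appendix B. Intermediate Results for Theorem 1

Here $\rho=\rho(c)$, $L=N^{d+1}$ and $J(\theta)=-\frac2{(d+1)!}\sum_j\log\theta_j$.

We begin with an explicit case of the classical theory of weighted polynomials [12]. For $0<c'<2$, put $s_0=\sqrt{2c'}$. Write $s=\frac{s_0}2(\zeta+\zeta^{-1})$ with $|\zeta|\ge1$, and set

$$V(s)=\log|\zeta|+\tfrac{c'}4(1+\operatorname{Re}\zeta^{-2}).$$

Then $V(s)=s^2/4$ on $[-s_0,s_0]$. Taking $\zeta=\pm e^u$ shows that, over real $s$,

$$\max_{|s|\ge s_0}4V(s)/s^2=\rho(c')^{-2},\tag{4}$$

and the maximum is attained at some $s>s_0$.

**Lemma 4.** *(a) If $\deg P\le k$ and $|P(s)|\le e^{ks^2/4}$ on $[-s_0,s_0]$, then $|P|\le e^{kV}$ on $\mathbb R$.*

*(b) There are real polynomials $P_k$ of degree $k$, with coefficients bounded by $C^k$, such that $|P_k(s)|\le e^{ks^2/4+o(k)}$ uniformly on $[-s_0,s_0]$, and $k^{-1}\log|P_k|\to V$ locally uniformly on $(s_0,\infty)$.*

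*Proof.* (a) Apply the maximum principle on $|\zeta|\ge1$, including $\infty$, to $P(s)\zeta^{-k}\exp(-\frac{kc'}4(1+\zeta^{-2}))$.

(b) Let $\varphi$ have density $(1-\frac{c'}2\cos2\varphi)/\pi$ on $[0,\pi]$. This is positive because $c'<2$. The factorization $s-s_0\cos\varphi=\frac{s_0\zeta}2(1-e^{i\varphi}/\zeta)(1-e^{-i\varphi}/\zeta)$ gives, in $L^2(d\varphi)$,

$$\log|s-s_0\cos\varphi|=\log\frac{s_0|\zeta|}2-2\sum_{l\ge1}\frac{\cos l\varphi}l\operatorname{Re}\zeta^{-l}.$$

Hence $\mathbb E\log|s-s_0\cos\varphi|=V(s)-A$, where $A=c'/4-\log(s_0/2)$.

Let $P_k=e^{kA}\prod_{l=1}^k(s-s_l)$, where $s_l$ is the $l/k$ quantile of $s_0\cos\varphi$. Weak convergence of the zeros gives the limit outside the interval. On the interval, replace $\log|\cdot|$ by its continuous majorant $\log\max(|\cdot|,\eta)$ and let $k\to\infty$, then $\eta\to0$. Both limits are uniform, the second by Dini's theorem. ∎

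For Lemmas 5–7, let $k=\lceil N+N(\log N)^{-3/4}\rceil$ and $m=\binom{k+d}d=O(N^d)$. The sampling argument in the next lemma follows [13].

**Lemma 5.** *Fix $0<c'<\min(c,2)$ and let $B=\{|\epsilon|^2\le2c'k\}$. W.h.p., every complex polynomial $P$ on $\mathbb R^d$ of degree at most $k$ satisfies*

$$\int|P|^2d\gamma'\ge\frac14\int_B|P|^2d\gamma,\qquad\frac1n\sum_u|P(x_u)|^2\ge\frac12\int|P|^2f\,dx .$$

*Moreover, for fixed $t<\rho(c')$ and $\gamma_t=\mathbf N(0,t^2I)$, we have $\int|P|^2d\gamma_t\lesssim\int_B|P|^2d\gamma$.*

*Proof.* On any cube, expansion in Legendre polynomials bounds $\sup|P|^2$ by $(k+1)^{2d}$ times the average of $|P|^2$. Each $\epsilon\in B$ is a vertex of a cube of side $k^{-1/2}$ inside $B$, with main diagonal pointing toward the origin. The density of $\gamma$ varies by a bounded factor on this cube. Therefore

$$|P(\epsilon)|^2\lesssim k^{3d}e^{|\epsilon|^2/2}\int_B|P|^2d\gamma\qquad(\epsilon\in B).\tag{5}$$

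Apply (F1) in an orthonormal polynomial basis of $L^2(\gamma|_B)$. By (5) we may take $B_0=Ck^{3d}e^{c'k}$, and $p/B_0$ grows at least exponentially in $N$. This gives the first inequality, with a factor $2$ lost in symmetrizing. The second follows in the same way with $B_0=O(k^{2d})$.

Next apply (5) and Lemma 4(a) on lines through the origin, in the variable $\epsilon/\sqrt k$. By (4),

$$|P(\epsilon)|^2\lesssim k^{3d}e^{|\epsilon|^2/(2\rho(c')^2)}\int_B|P|^2d\gamma\qquad(\epsilon\notin B).$$

Since $t<\rho(c')$, the $\gamma_t$-integral of the exponential factor over $B^c$ is exponentially small in $k$. On $B$, use $d\gamma_t/d\gamma\le t^{-d}$. ∎

**Lemma 6.** *(P1) holds. In addition, $D(\theta)=O_P(N^d\log n)$, and w.h.p. $K'_\theta$ has $\Omega(N^d)$ eigenvalues above $\sigma^2$.*

*Proof.* Index by multi-indices $|\kappa|\le k$ and set

$$X_{u\kappa}=x_u^\kappa,\qquad\Delta_\theta=\mathrm{diag}\big(k^{|\kappa|/2}\theta^{-\kappa}/\kappa!\big),\qquad h(\epsilon)=\big((i\epsilon/\sqrt k)^\kappa\big)_\kappa .$$

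Taylor's theorem gives $z(\Theta^{-1/2}\epsilon)=X\Delta_\theta h(\epsilon)+e_\theta(\epsilon)$, with $|e_\theta(\epsilon)|\le\sqrt n(C|\epsilon|)^{k+1}/(k+1)!$. By the choice of $k$,

$$\int\sup_\theta|e_\theta|^2d\gamma\le nC^kk^{-k}\le C^ke^{-N(\log N)^{1/4}}\to0 .$$

Let $M=\int hh^*d\gamma'$, $\tilde K_\theta=X\Delta_\theta M\Delta_\theta X^\top$ and $E_\theta=\int e_\theta e_\theta^*d\gamma'$. Then

$$K'_\theta\preceq2\tilde K_\theta+2E_\theta,\qquad\tilde K_\theta\preceq2K'_\theta+2E_\theta,\qquad\sup_\theta\operatorname{tr}E_\theta=o_P(1).\tag{6}$$

On a fixed centered cube, $\int|P|^2$ is at least $C^{-k}$ times the squared norm of the coefficients of $P$, again by Legendre expansion. The density of $\epsilon/\sqrt k$ under $\gamma$ is at least $C^{-k}$ on the fixed ball $B/\sqrt k$. Lemma 5 therefore gives $M\succeq C^{-N}I$ and $X^\top X\succeq nC^{-N}I$ w.h.p. Since $\kappa!\le k^{|\kappa|}$, the min-max principle lets us label the $m$ nonzero eigenvalues of $\tilde K_\theta$ so that

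$$\tilde\lambda_\kappa\ge C^{-N}N^{N-|\kappa|}.\tag{7}$$

We claim that $\sum_\kappa\log(1+\sigma^2/\tilde\lambda_\kappa)=o(L)$. Terms with $|\kappa|\le N-N(\log N)^{-3/4}$ are $O(1)$. There are $O(N^d(\log N)^{-3/4})$ other terms, and each is $O(N(\log N)^{1/4})$. The claim follows.

By (6) and the claim, $D\le\sum_\kappa\log(\tilde\lambda_\kappa/\sigma^2)+o_P(L)$. By (6) and the first lower bound on $\psi$, w.h.p. $\Psi\ge\sum_\kappa\log(\tilde\lambda_\kappa/\sigma^2)-m\log8$. Both bounds are uniform in $\theta$. Finally,

$$\prod_\kappa\tilde\lambda_\kappa=\det(X^\top X)\,\det M\,(\det\Delta_\theta)^2 .$$

The logarithm of this product depends on $\theta$ only through the term $-2\binom{k+d}{d+1}\sum_j\log\theta_j=LJ(\theta)+o(L)$. This proves (P1).

The remaining claims follow from (6), using $\operatorname{rank}\tilde K_\theta\le m$, $\|\tilde K_\theta\|\lesssim n$, and (7) for $|\kappa|\le N/2$. ∎

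**Lemma 7.** *(P2) holds.*

*Proof.* Choose $c'<\min(c,2)$ with $\rho(c')>t$. For $\theta=t\theta^0$, the measure $\mu_0$ is the image of $\gamma_t$ under $\Theta^{-1/2}$. The expansion in Lemma 6 gives $K_0\preceq2K^\circ+2E^\circ$, where $\operatorname{tr}E^\circ=o(1)$ and $K^\circ$ is $\tilde K_\theta$ with $\gamma_t$ in place of $\gamma'$.

By Lemma 5 and (6), w.h.p. $K^\circ\preceq C\tilde K_\theta\preceq C'Q'_\theta$. Since $K^\circ$ has rank at most $m$, we get $\operatorname{tr}Q_\theta'^{-1}K_0\lesssim m=o(L)$. ∎

**Lemma 8.** *(P3) holds.*

*Proof.* We first find $\delta,\eta>0$ and a real polynomial $P$ of degree $k=\lfloor(1-\delta)N\rfloor$, with coefficients bounded by $C^k$, such that:

1. $|P(s)|\ge\exp(ks^2/(4t^2)+k\eta)$ on a fixed interval;
2. w.h.p., $\sup_{0\le\tau\le1}\int P(\tau\epsilon^{(j)}/\sqrt k)^2d\gamma'\le e^{o(N)}$, where $\epsilon^{(j)}$ is the $j$th coordinate.

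If $t>1$, take $\delta=1/2$ and $P(s)=(\sqrt{e/2}\,s)^k$. The first property holds near $s=\sqrt2\,t$. The second follows from Markov's inequality and $(e/(2k))^k(2k-1)!!=O(1)$.

If $t\le1$, then $c<2$. Choose $c'\in(c,2)$ with $\rho(c')<t$, and $\delta$ with $(1-\delta)c'>c$. Take $P$ from Lemma 4(b). The first property follows from (4). W.h.p. all $|\epsilon_i^{(j)}|\le\sqrt{2c'k}$, because $2pe^{-c'k}\to0$. On this event the supremum in the second property is at most

$$e^{o(k)}\int e^{(\epsilon^{(j)})^2/2}\,\mathbf 1\{|\epsilon^{(j)}|\le\sqrt{2c'k}\}\,d\gamma' ,$$

and this integral has expectation $O(\sqrt k)$.

Now let $\phi$ be the density of a sum of $k+2$ independent uniform vectors on $[-\frac R{k+2},\frac R{k+2}]^d$. Then $\|\partial_j^l\phi\|_\infty\le(Ck)^{l+d}$ for $l\le k$. Its transform is a product of powers of sinc functions, so $|\hat\phi|\le1$ everywhere and $\hat\phi\gtrsim1$ for $|\omega|=O(\sqrt k)$. Put

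$$w=P(-it\theta^0_j\partial_j/\sqrt k)\,\phi,\qquad\text{so that}\qquad\hat w(\omega)=P(t\theta^0_j\omega_j/\sqrt k)\,\hat\phi(\omega).$$

We have $\|w\|_\infty^2\le C^kk^k\le n^{1-\delta+o(1)}$. Lemma 3 thus gives a vector $v$, not depending on $\theta$, with $\mathcal E=o(1)$.

If $\theta_j\ge t\theta^0_j$, the second property with $\tau=t\theta_j^0/\theta_j$ gives $v^*Q'_\theta v\le e^{o(N)}$, uniformly in such $\theta$. Under $\mu_0$ the argument of $P$ has law $\mathbf N(0,t^2/k)$, so the first property gives $v^*K_0v\gtrsim e^{2k\eta}$. Since $g$ is Gaussian, $|v^*g|^2\ge v^*K_0v/N$ w.h.p. By Cauchy–Schwarz,

$$F(\theta)\ge\frac{|v^*g|^2}{v^*Q'_\theta v}\ge e^{k\eta}\gg L .\qquad∎$$

Lemmas 2, 6, 7 and 8 prove Theorem 1.

## Appendix C. Intermediate Results for Theorem 2

The eigenvalue counts below are time–bandwidth counts in the spirit of Landau [14]. Set

$$a=\log\nu,\qquad b=\log(p/R^d),\qquad r=\min(a,b),$$

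so that $a\asymp\log n$ and $r/a\to\rho^2$. Define

$$\mathcal M(s)=(R/\pi)^d\,\mathrm{vol}\{|\epsilon|^2/2\le s\},\qquad L=\int_0^a\mathcal M(\min(s,r))\,ds\asymp R^da^{1+d/2},\qquad J(\theta)=\prod_j\theta_j^{-1}.$$

Let $\Lambda_\eta=\frac\pi{(1+\eta)R}\mathbb Z^d$. Uniformly in $\theta$ and $s\ge1$, the set $\{q_\theta\le s\}$ contains $(1+o(1))(1+\eta)^dJ(\theta)\mathcal M(s)$ points of $\Lambda_\eta$.

For $\eta>0$, take a smooth $\chi$ that equals $1$ on $[-1,1]^d$ and is supported in $(-1-\eta,1+\eta)^d$. Expanding $\chi(x/R)e^{i\omega^\top x}$ as a Fourier series and as a Fourier integral gives

$$z(\omega)=(2+2\eta)^{-d}\sum_{\zeta\in\Lambda_\eta}\hat\chi(R(\zeta-\omega))z(\zeta)=\Big(\frac R{2\pi}\Big)^d\int\hat\chi(R(\zeta-\omega))z(\zeta)\,d\zeta .\tag{8}$$

Since $R$ grows polynomially and $\hat\chi$ decays rapidly, restricting either expression to $|\zeta-\omega|\le a^{-1/2}$ changes it by $O(n^{-2})$ in norm. On that range, $q_\theta(\zeta)=q_\theta(\omega)+O(1)$ whenever $q_\theta(\omega)=O(a)$.

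We also use the following observation. If $\mu'_\theta(S)\le\varepsilon e^{-r}$, then

$$\operatorname{rank}K[\mu'_\theta|_S]\le2\varepsilon R^d\ \text{ if }r=b,\qquad\operatorname{tr}K[\mu'_\theta|_S]\le\varepsilon R^d\ \text{ if }r=a.\tag{9}$$

**Lemma 9.** *For fixed $\theta$ and $\eta>0$, $D(\theta)\le(1+\eta)^dLJ(\theta)+o_P(L)$. If $\alpha<1$, then w.h.p. $K'_\theta$ has at most $(1+\eta)^{d+1}J(\theta)\mathcal M(r)$ eigenvalues above $\sigma^2$.*

*Proof.* Split $\mu'_\theta$ at $q_\theta=r+\sqrt a$. The outer part has mass $o_P(e^{-r})$. By (9), its matrix has rank or trace $o_P(R^d)$.

For the inner part, the truncated series in (8) and Cauchy–Schwarz give

$$K'_{\rm in}\preceq\sum_{\zeta\in G}m_\zeta z(\zeta)z(\zeta)^*+n^{-2}I,\qquad m_\zeta=C\int_{|\omega-\zeta|\le a^{-1/2}}|\hat\chi(R(\zeta-\omega))|\,d\mu'_\theta(\omega),$$

where $G=\Lambda_\eta\cap\{q_\theta\le r+2\sqrt a\}$. Here $\mathbb E[nm_\zeta]\lesssim e^{a-q_\theta(\zeta)}$, so we may write $nm_\zeta/\sigma^2=e^{a-q_\theta(\zeta)}T_\zeta$ with $\mathbb ET_\zeta=O(1)$.

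The map $A\mapsto\log\det(I+A)$ is subadditive on positive semidefinite matrices. Hence

$$D(\theta)\le\sum_{\zeta\in G}(a-q_\theta(\zeta))_++\sum_{\zeta\in G}\log(1+T_\zeta)+o_P(R^da).$$

The first sum equals $\int_0^a\#\{\zeta\in G:q_\theta(\zeta)\le s\}\,ds=(1+o(1))(1+\eta)^dLJ(\theta)$. The second is $O_P(|G|)=o_P(L)$.

If $\alpha<1$, then eventually $r=b$. In that case $K'_\theta$ is dominated by $n^{-2}I$ plus a matrix of rank at most $|G|+o_P(R^d)$, which gives the eigenvalue count. ∎

**Lemma 10.** *Fix $0<\tau<\rho^2$ and $0<\eta<\rho^2-\tau$. W.h.p., for every $\theta\in\mathcal T$, the matrix $K'_\theta$ has at least $(1-\eta)J(\theta)\mathcal M(\tau a)$ eigenvalues above $e^{(1-\tau-\eta)a}$.*

*Proof.* Tile $\epsilon$-space by cubes of side $h=e^{-\eta a/(2d)}/R$. Each cube meeting $\{|\epsilon|^2/2\le\tau a\}$ has $\gamma$-mass $\gtrsim m_0:=h^de^{-\tau a}$. There are polynomially many such cubes, and $pm_0=e^{b-(\tau+\eta/2)a}$ grows at least polynomially. By Chernoff's bound, w.h.p. all of them have $\gamma'$-mass $\gtrsim m_0$.

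Let $Z$ have as columns the $m$ vectors $z(\zeta)$ with $\zeta\in\Lambda_0$ and $q_\theta(\zeta)\le\tau a$. The points $\Theta^{1/2}\zeta$ lie in distinct cubes. Form $\bar Z$ by replacing each column with the $\gamma'$-average of $z(\Theta^{-1/2}\epsilon)$ over its cube. Jensen's inequality gives $K'_\theta\succeq C^{-1}m_0\bar Z\bar Z^*$, and the entries of $\bar Z-Z$ are $O(Rh)=o(1)$.

Let $U=\mathrm{diag}\big(1/(n(2R)^df(x_u))\big)$, so that $U\preceq C_0I/n$. Then $Z^*UZ$ has mean $I$, and its entries have variance $O(1/n)$. Thus

$$\|Z^*UZ-I\|_F^2=O_P(R^{2d}a^d/n)=o_P(m).$$

This is uniform in $\theta$, because all the column sets lie in one lattice ball of radius $O(\sqrt a)$. Also, $\|U^{1/2}(\bar Z-Z)\|_F^2=o(m)$. So all but $o_P(m)$ singular values of $U^{1/2}\bar Z$ exceed $1/2$. It follows that $K'_\theta$ has $(1-o_P(1))m$ eigenvalues $\gtrsim nm_0=e^{(1-\tau-\eta/2)a}$. ∎

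**Corollary 1.** *(P1) holds with $\Gamma_n=0$.*

*Proof.* For $D$, let $\eta\to0$ in Lemma 9. For $\Psi$, note that

$$\Psi\ge\sum_i(\log\lambda_i-C)_+\ge\int_0^a\#\{i:\log\lambda_i>a-s+C\}\,ds .$$

Apply Lemma 10 on a finite grid of values of $\tau$. For each $s$, use the largest grid value below $\min(s/a,\rho^2)-2\eta$, if there is one. Letting $\eta$ and the mesh tend to zero gives $\Psi\ge LJ(\theta)-o_P(L)$ uniformly. ∎

The next proof uses ridge leverage scores as in [7].

**Lemma 11.** *(P2) holds.*

*Proof.* Choose $\eta>0$ with $t^2(1+\eta)<\rho^2$, and let $S=\{q_0\le(1+\eta)a\}$. For $\omega\in S$, the truncated integral in (8) and Cauchy–Schwarz give

$$|z(\omega)^*v|^2\lesssim R^d\int_{|\zeta-\omega|\le a^{-1/2}}|z(\zeta)^*v|^2d\zeta+n^{-4}|v|^2\lesssim R^de^{q_0(\omega)}\,v^*Q_0v .$$

Hence $z^*Q_0^{-1}z\lesssim R^de^{q_0}$ on $S$. Integrating against $\mu_0$,

$$\operatorname{tr}Q_0^{-1}K_0\lesssim R^d\,\mathrm{vol}(S)+n\mu_0(S^c)\lesssim R^da^{d/2}=o(L).$$

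It remains to show that $Q_0\preceq CQ'_\theta$ w.h.p.

Choose $\delta>0$ with $(1-\delta^2)(1+\eta)>1$. Off $S$, we have $d\mu_0/d\mu_{\delta\theta^0}=o(1/\nu)$. W.h.p. every unit cube holds $O(\nu)$ inputs, so row sums give $\|K_{\delta\theta^0}\|\lesssim\nu$. Therefore $\|K[\mu_0|_{S^c}]\|=o(1)$, and $A:=K[\mu_0|_S]+\sigma^2I\succeq Q_0/2$.

Let $\varrho=d\mu_0/d\mu_\theta=t^{-d}e^{-(1-t^2)q_0}\le t^{-d}$. Given the inputs, apply (F1) to

$$Y_i=A^{-1/2}\big[(\mathbf 1_S\,\varrho\,zz^*)(\Theta^{-1/2}\epsilon_i)+\sigma^2I\big]A^{-1/2}.$$

These matrices have mean $I$ and norm $O(R^de^{t^2(1+\eta)a})$, which is polynomially smaller than $p$. So w.h.p. $2t^{-d}K'_\theta+\sigma^2I\succeq A/2\succeq Q_0/4$. ∎

**Lemma 12.** *(P3) holds.*

*Proof.* Choose $0<\eta<\beta$ with $t^2(1-\eta)>\rho^2+2\eta$. Let $\omega_*$ lie on the $j$th axis with $q_0(\omega_*)=(1-\eta)a$, and let $S$ be the unit ball around it. Put $W=e^{\eta a/(4d)}$. Choose $m\asymp R^de^{-\eta a/4}$ subcubes of side $W$, with centers $x^{(l)}$, at mutual distance at least $W$.

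For a fixed smooth bump $\phi\ge0$ supported in the centered unit cube, let

$$w_l(x)=W^{-d/2}\phi\big((x-x^{(l)})/W\big)e^{i\omega_*^\top x}.$$

Lemma 3 gives vectors $v_1,\dots,v_m$ with disjoint supports and $\mathcal E\asymp(\log n)/\nu$. For $u\in\mathbb C^m$, write $v=\sum_lu_lv_l$. Then $|v|^2\le\mathcal E|u|^2$.

*The true covariance is large.* We have $|\hat w_l(\omega)|=W^{d/2}|\hat\phi(W(\omega-\omega_*))|$, so Lemma 3 gives $v_l^*K_0v_l\gtrsim e^{\eta a}/\nu$. By spatial separation, $|v_l^*K_0v_{l'}|\le n\mathcal Ee^{-W^2/C}$ for $l\ne l'$. Thus $v^*K_0v\gtrsim e^{\eta a}|u|^2/\nu$ for all $u$.

*The model covariance is small on a large subspace.* Suppose $\theta_j\ge t\theta_j^0$. Then $q_\theta\ge r+2\eta a$ on $S$. By Markov's inequality, w.h.p. $\gamma'(|\epsilon|^2/2\ge r+2\eta a)\le e^{-r-\eta a}$, and this event does not involve $\theta$. By (9), $K[\mu'_\theta|_S]$ has at most $2R^de^{-\eta a}=o(m)$ eigenvalues above $1$.

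Off $S$ we have $|\hat w_l|=O(1/n)$, so Lemma 3 gives $v_l^*K[\mu'_\theta|_{S^c}]v_l\lesssim\mathcal E$. The form $u\mapsto v^*K[\mu'_\theta|_{S^c}]v$ therefore has trace $O(m\mathcal E)$, and at least half its eigenvalues are $O(\mathcal E)$. Restrict $u$ to the span of their eigenvectors, and require $v$ to be orthogonal to the $o(m)$ exceptional eigenvectors of $K[\mu'_\theta|_S]$. This leaves a subspace of dimension at least $m/3$ on which $v^*Q'_\theta v\lesssim\mathcal E|u|^2$.

By the min-max principle, $Q_\theta'^{-1/2}K_0Q_\theta'^{-1/2}$ has at least $m/3$ eigenvalues $\gtrsim e^{\eta a}/\log n$. By (F2), except with conditional probability $e^{-m/48}$,

$$F(\theta)\gtrsim me^{\eta a}/\log n\asymp R^de^{3\eta a/4}/\log n\gg L .$$

Since $m$ grows polynomially, a union bound over $\mathcal N$ finishes the proof. ∎

Lemma 2, Corollary 1 and Lemmas 11 and 12 prove Theorem 2.

## Appendix D. Intermediate Results for Theorem 3

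Write $H=K'_\theta Q_\theta'^{-1}$, so that

$$\hat g_\theta-g=-\sigma^2Q_\theta'^{-1}g+H\xi .\tag{10}$$

**Lemma 13.** *In both settings, $n\,\mathrm{err}(\hat\theta)=O_P(s_n\log n)$, and every estimator $\tilde g$ has $\mathbb E|\tilde g-g|^2\gtrsim s_n$.*

*Proof.* The first term in (10) has squared norm at most $\sigma^2F(\theta)$. By (F2) and $\operatorname{tr}H^2\le5\Psi$, w.h.p. $|H\xi|^2\lesssim\Psi(\theta)+\log n$ for all $\theta\in\mathcal N$. By (3) and Lemma 6 or Lemma 9, $\Psi(\bar\theta)+F(\bar\theta)=O_P(s_n\log n)$. This proves the upper bound.

Given the inputs, the smallest possible expected squared error is the trace of the posterior covariance, $\sigma^2\operatorname{tr}K_0Q_0^{-1}$. Lemma 6 or Lemma 10, applied with $p=\infty$, shows that w.h.p. $K_0$ has $\Omega(s_n)$ eigenvalues above $\sigma^2$. This proves the lower bound. ∎

**Lemma 14.** *In the setting of Theorem 2 with $\alpha<1$, for every $\delta>0$, w.h.p. $\mathrm{err}(\theta^0)\ge n^{\beta-\alpha-\delta}$.*

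*Proof.* Fix $\tau\in(\rho^2,1)$. Take $0<\eta<1-\tau$ so small that $(1-\eta)\tau^{d/2}>(1+\eta)^{d+1}\rho^d$. Let $\Pi$ project onto the eigenvectors of $K'_{\theta^0}$ with eigenvalue at most $\sigma^2$.

Lemma 9 bounds the codimension of the range of $\Pi$. Lemma 10 with $p=\infty$ bounds from below the number of eigenvalues of $K_0$ above $\nu^{1-\tau-\eta}$. By the choice of $\eta$, the second count exceeds the first by $\Omega(s_n)$. Hence $\Pi K_0\Pi$ has $\Omega(s_n)$ eigenvalues above $\nu^{1-\tau-\eta}$.

The matrix $\sigma^2Q_{\theta^0}'^{-1}$ commutes with $\Pi$ and is at least $1/2$ on its range. By (10), given the inputs and frequencies, $\Pi(\hat g_{\theta^0}-g)$ is a centered Gaussian vector whose covariance has $\Omega(s_n)$ eigenvalues above $\nu^{1-\tau-\eta}/4$. By (F2), w.h.p.

$$\mathrm{err}(\theta^0)\gtrsim R^d\nu^{1-\tau-\eta}/n=\nu^{-\tau-\eta}.$$

Since $\nu^{\rho^2}=n^{\alpha-\beta+o(1)}$, taking $\tau$ close to $\rho^2$ and $\eta$ small completes the proof. ∎
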